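# Certified Aggregation From Many Target-Shifted Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Shui et al. (2021) bound the target risk in multi-source adaptation by a label-reweighted source risk plus an empirical conditional Wasserstein distance. With $n$ target labels in dimension $d$, their bound can lose $n^{-1/d}$ even when every source equals the target. For $d\ge6$, we prove a bound of the same form whose remainder is computed from the data and adapts to the best class-wise mixture of $T$ sources. When some mixture matches the target and source data are plentiful, the remainder is of order $n^{-2/d}+T^{1/2-1/d}n^{-1/2}$, up to a logarithmic factor in the first term. Not knowing the source weights thus leaves the polynomial rate unchanged until $T\approx n^{1-2/(d-2)}$. For general shifts, sample sizes and numbers of classes, we prove that each term of the rate is necessary: one up to a factor $(\log n)^{7/d}$, and the others up to constants.

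## 1 Introduction

A learner with few target labels can borrow data from several sources, whose label proportions and class-conditional distributions may both differ from the target's. A data-dependent risk bound should tell the learner when this borrowing has worked.

Theorem 1 of Shui et al. (2021) gives a bound for this setting. Its main terms are the reweighted source risks and the distances $W_1(\hat{\mathcal T}(x|y),\hat{\mathcal S}_t(x|y))$. These distances involve the empirical target distribution, which may itself be $n^{-1/d}$ away from the truth. The target sample alone already gives that accuracy for all Lipschitz predictors, so no amount of source data improves the certified rate.

We replace the empirical target by a distribution calibrated with the help of the sources. The resulting bound has three advantages.

**Fewer Target Labels.** If a mixture of well-sampled sources matches the target, about $\varepsilon^{-d/2}+T^{1-2/d}\varepsilon^{-2}$ labels certify accuracy $\varepsilon$, in place of $\varepsilon^{-d}$. The bound stays valid when the sources are useless.

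**Sharp Price of Aggregation.** The bound adapts to all source weights, which may vary with the class. We determine the term that depends on $T$ up to constants.

**Near-Optimality.** No bound that is valid for all Lipschitz predictors, of whatever form, improves the worst-case rate by more than $(\log n)^{7/d}$.

## 2 Related Work

**Multi-Source DA.** Wasserstein bounds for several sources were given by Redko et al. (2017), Turrisi et al. (2020) and Shui et al. (2021). Chen and Marchand (2023) criticize plug-in bounds and derive information-theoretic bounds for the output of a given algorithm. Mansour et al. (2021) compete with the best source mixture at a cost $\tilde O(\sqrt{T/n})$. Their guarantee contains the unknown discrepancy of that mixture, so the learner cannot evaluate it. Theorem 2 below quantifies the cost of a bound that can be evaluated. Chakraborty and Maity (2026) study adaptation to unknown source biases in parameter estimation.

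**Testing and Confidence Sets.** Testing equality to one known distribution in $W_1$ takes about $\varepsilon^{-d/2}$ samples (Do Ba et al., 2011; Deng et al., 2017). This is the origin of the exponent $2/d$. Canonne et al. (2022) and Kania et al. (2025) treat tolerant testing in total variation and $\ell_p$ norms. Deo and Randrianarisoa (2023) study Wasserstein confidence sets that adapt to smoothness. Honest inference with auxiliary samples is studied by Meng and Li (2026) and in arXiv:2612.13856. Here the reference is an unknown mixture of many distributions, each known only through samples.

**Borrowed Techniques.** The upper bound uses:

- estimation followed by a test on fresh data (Robins and van der Vaart, 2006; Acharya et al., 2015);
- shifted dyadic grids (Indyk and Thaper, 2003);
- cell splitting (Diakonikolas and Kane, 2016);
- a variant of the change of density of Lewis (1978);
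- enumeration of edited samples, in the spirit of robust compression (Ashtiani et al., 2020).

The lower bound uses collision arguments (Paninski, 2008), moment matching (Wu and Yang, 2016) and Assouad's method.

## 3 Problem Setup and Theoretical Results

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,k\}$. The loss $\ell$ is $L$-Lipschitz with values in $[0,L_{\max}]$. A hypothesis is any scoring function $h(x,y)$ that is $K$-Lipschitz in $x$, and $R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell(h(x,y))$. Write $\mathcal T_y$ and $\mathcal S_{t,y}$ for the class-conditional distributions of the target and of source $t$.

We observe $n$ i.i.d. labelled target points, where $2\le k\le n/2$. We also observe $N_{t,y}\ge1$ i.i.d. points from each $\mathcal S_{t,y}$, and all samples are independent. The counts $N_{t,y}$ are fixed, so source label proportions are arbitrary. Hats on distributions denote empirical versions.

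A weight $\lambda$ satisfies $\lambda[t,y]\ge0$ and $\sum_t\lambda[t,y]=1$. Put $\mathcal S_{\lambda,y}=\sum_t\lambda[t,y]\mathcal S_{t,y}$, and define $\hat{\mathcal S}_{\lambda,y}$ likewise. The shift, effective sample size and empirical risk of $\lambda$ are given by

$$\rho(\lambda)=\mathbb E_{y\sim\mathcal T}W_1(\mathcal T_y,\mathcal S_{\lambda,y}),\qquad \frac1{N_\lambda}=\sum_{t,y}\frac{(\mathcal T(y)\lambda[t,y])^2}{N_{t,y}},\qquad \hat R_\lambda(h)=\mathbb E_{y\sim\hat{\mathcal T}}\,\mathbb E_{x\sim\hat{\mathcal S}_{\lambda,y}}\ell(h(x,y)).$$

If $\lambda$ does not depend on $y$, then $\hat R_\lambda$ is the label-ratio weighted risk $\sum_t\lambda[t]\hat R^{\hat\alpha_t}_{\mathcal S_t}$ of Shui et al.

Fix $0<\delta\le1/20$ and set

$$u=\log(1/\delta),\qquad \eta=(k/n)^{1/d},\qquad \bar L=\max\{L_{\max},\sqrt d\,LK\}.$$

Thus $\eta$ is the target-only rate. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$.

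**Theorem 1.** *Let $d\ge6$. The randomized procedure of Section 4 returns a distribution $\tilde{\mathcal T}$ and a number $\hat r$ with the following properties.*

*(a) With probability at least $1-\delta$, simultaneously for all $h$ and all $\lambda$,*

$$R_{\mathcal T}(h)\le\underbrace{\hat R_\lambda(h)}_{\rm(I)}+\underbrace{LK\,\mathbb E_{y\sim\hat{\mathcal T}}W_1(\tilde{\mathcal T}_y,\hat{\mathcal S}_{\lambda,y})}_{\rm(II)}+\underbrace{\hat r}_{\rm(III)}.$$

*On the same event, $\sup_h|R_{\mathcal T}(h)-R_{\tilde{\mathcal T}}(h)|\le\hat r$ and $LK\,\mathbb E_{y\sim\hat{\mathcal T}}W_1(\tilde{\mathcal T}_y,\mathcal T_y)\le\hat r$.*

*(b) With $\gamma=\min_\lambda\{\rho(\lambda)/\eta+n/N_\lambda\}+u/n$,*

$$\frac{\mathbb E\,\hat r}{\bar L}\lesssim\eta\min\{1,\gamma\log^3n\}^{1/d}+\eta\min\Big\{1,\frac{kT}n\Big\}^{\frac12-\frac1d}+\sqrt{\frac un}.\tag{1}$$

**Discussions.**

(1) All three terms are computed from the data. The bound contains no Rademacher complexity, maximal label ratio or unknown ratio error. Both $h$ and $\lambda$ may be chosen after seeing the data.

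(2) The loss $\eta$ has not been moved into (II). By (a), this term is within $\hat r$ of $LK\,\mathbb E_{y\sim\hat{\mathcal T}}W_1(\mathcal T_y,\hat{\mathcal S}_{\lambda,y})$, which uses the true target conditionals. By convexity, the distance to a mixture is at most the weighted sum of distances to its components.

(3) Suppose all distributions are uniform. Any measure on $m$ points is at distance at least $m^{-1/d}/8$ from the uniform law, because balls of radius $m^{-1/d}/4$ around the points cover at most half of the cube. By Jensen's inequality, the Wasserstein term of Shui et al. then has expectation $\gtrsim LK\eta$, whatever the source sizes. For fixed $k,\delta$, with $N_\lambda\ge n^2$ and $T\le n^{1-2/(d-2)}$, the rate (1) is $\tilde O(\eta^2)$.

(4) The gain degrades gradually with the shift. Up to the logarithm, a shift $\rho\le\eta$ contributes $\rho^{1/d}\eta^{1-1/d}$ to (1).

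**Analysis of Optimality.** Call a data-dependent, possibly randomized map $h\mapsto U(h)$ *valid* if, for all target and source distributions, with probability at least $1-\delta$ we have $R_{\mathcal T}(h)\le U(h)$ for all $h$. Its *slack* is $\sup_h(U(h)-R_{\mathcal T}(h))$. By Theorem 1, $R_{\tilde{\mathcal T}}+\hat r$ is valid and has slack at most $2\hat r$ with probability at least $1-\delta$.

**Theorem 2.** *Let $K=1$ and let $\ell$ clip its argument to $[0,1]$. Let $u\le n$, $N_{t,y}=N/(kT)$, $\rho\ge0$ and $\gamma=\rho/\eta+n/N+u/n$. For every valid $U$ there are distributions and a weight $\lambda$, with $\rho(\lambda)\le\rho$ and $N_\lambda\ge N/3$, such that with probability at least $1/4$,*

$$\mathrm{slack}(U)\gtrsim\frac{\eta\min\{1,\gamma\}^{1/d}}{(\log n)^{4/d}}+\eta\min\Big\{1,\frac{kT}n\Big\}^{\frac12-\frac1d}+\sqrt{\frac un}.$$

## 4 Algorithm

We fit the sources to half of the target sample and test the fit on the other half. The test counts collisions, so it needs an *envelope* that marks where collisions are expected. Running it on a net of all weights would add about $kT\log n$ to $u$, and so lose a factor $T^{1/d}$. We learn the envelope instead.

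We assume that $n$ exceeds a constant depending on $d$. Otherwise $\tilde{\mathcal T}=\hat{\mathcal T}$ and $\hat r=\bar L$ satisfy Theorem 1. Ties are broken by any measurable rule.

**Grids.** Draw $\xi$ uniformly from $[0,1)^d$. A level-$j$ cell is a set $\{x:x+\xi\in C\}\times\{y\}$, where $C$ is one of the $2^{jd}$ dyadic subcubes of $[0,2)^d$. Counting empty ones, there are $G_j=k2^{jd}=n(2^j\eta)^d$ cells. Put

$$D_j(P,Q)=\sum_{A\text{ of level }j}|P(A)-Q(A)|,$$

which is nondecreasing in $j$. Let $A_i$ be the level-$i$ ancestor of a cell $A$. Let $j_0$ and $j_1$ be the first levels with $G_j\ge n$ and $G_j\ge n^2$ respectively, and let $J=j_1-j_0+1\lesssim\log n$.

### 4.1 Estimating the Mixture and Its Envelope

Fix a level with $G$ cells. Let $V\subset\mathbb R^G$ be spanned by the cell masses of the $M=kT$ measures $\hat{\mathcal S}_{t,y}\otimes\delta_y$. For a positive vector $w$, define

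$$|w|=\sum_Aw(A),\qquad\|v\|_w^2=\sum_A\frac{v(A)^2}{w(A)},\qquad[v]_w^2=\sum_A\frac{(|v(A)|-w(A))_+^2}{w(A)}.$$

Let $\mathsf P_w$ be the $\|\cdot\|_w$-orthogonal projection onto $V$. Call $w$ *balanced* if $\|\mathsf P_w\delta_A\|_w^2\le M$ for every cell $A$.

**Lemma 1.** *For every positive $w^\circ$ there is a balanced vector $\mathrm{bal}(w^\circ)\ge w^\circ$ with $|\mathrm{bal}(w^\circ)|\le|w^\circ|+1$.*

Put $d'=\lfloor d/2\rfloor$. The routine FIT receives $d'+1$ batches of cells, with empirical distributions $\hat p_0,\dots,\hat p_{d'}$. Minima below are over probability vectors.

1. Set $w^0=\mathrm{bal}(1/G,\dots,1/G)$.
2. For $s=0,\dots,d'-1$, let $q^s$ minimize $[\mathsf P_{w^s}\hat p_s-q]_{w^s}$, and set $w^{s+1}=\mathrm{bal}(q^s+2w^s)$.
3. Return $w=w^{d'}$ and the minimizer $q$ of $\|\mathsf P_w\hat p_{d'}-q\|_w$.

Every iterate satisfies $w^s\ge1/G$ and $|w^s|\le2^{s+2}$.

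### 4.2 Repairing the Sample

At level $j\in[j_0,j_1]$, form $d'+1$ disjoint batches from the first $\lfloor n/2\rfloor$ target points, each of size

$$n_j=\Big\lfloor\frac{3^{j_0-j}\,n}{2(d'+1)}\Big\rfloor.$$

Since $3^{j_1-j_0}\le3n^{0.27}$, we have $n_j\gtrsim3^{j_0-j}n$. Different levels may share points.

An *edit* $(j,i,A)$ replaces the level-$j$ cell of point $i$ by $A$. There are at most $E=JnG_{j_1}$ edits. A *repair* $\omega$ is a set of edits with at most one for each pair $(j,i)$. For every repair and level, run FIT on the edited batches to obtain $(w_j,q_j)$. Assign the repair the cost

$$u_\omega=\log(4J/\delta)+|\omega|\log(2E).$$

### 4.3 Testing the Fit

Put $\nu=n/16$. From the remaining target points take two disjoint batches with independent Poisson$(\nu)$ sizes. For each $\omega$ and $j\in[j_0,j_1]$, split every level-$j$ cell $A$ into

$$m_A=\Big\lceil G_j\big(q_j(A)+w_j(A)\big)+\sum_{i=j_0}^j\frac{G_iw_i(A_i)}{(1+i-j_0)^2}\Big\rceil$$

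bins. The total number of bins is $m=\sum_Am_A\lesssim G_j$.

Send each point to a uniformly random bin of its cell. Let $I'_c$ and $I''_c$ indicate that bin $c$ is hit by the first and second batch respectively. For $c$ in $A$ put $\mu_c=\nu q_j(A)/m_A$. With $\varphi(x)=1-e^{-x}$, define

$$Z=\sum_c\big(I'_c-\varphi(\mu_c)\big)\big(I''_c-\varphi(\mu_c)\big),$$

$$b_j^\omega=\min\Big\{2,\ \frac1\nu\sqrt{5m\big(2Z_++4\nu\sqrt{u_\omega/G_j}+19u_\omega\big)}\Big\}.$$

If too few points remain for the two batches, set every $b_j^\omega=2$. By Chebyshev's inequality this has probability at most $1/n$.

### 4.4 Output

Let $a_j=\sqrt{G_j/n}+\sqrt{2(\log(4/\delta)+j)/n}$. Let $\mathcal C$ be the set of distributions $Q$ on $\mathcal X\times\mathcal Y$ satisfying

$$D_j(Q,\hat{\mathcal T})\le a_j\quad(0\le j\le j_1),\qquad D_j(Q,q_j^\omega)\le b_j^\omega\quad(j_0\le j\le j_1,\ \text{all }\omega).$$

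Choose $\check{\mathcal T}\in\mathcal C$, or $\check{\mathcal T}=\hat{\mathcal T}$ if $\mathcal C$ is empty. Give $\tilde{\mathcal T}$ the label marginal of $\hat{\mathcal T}$ and the conditionals of $\check{\mathcal T}$, arbitrary on null classes. Finally set

$$\hat r=\bar L\Big(2a_0+8\sum_{j\ge1}2^{-j}e_j\Big),\qquad e_j=\begin{cases}\min\{a_j,\ \min_\omega b^\omega_{\max(j,j_0)}\},&j\le j_1,\\1,&j>j_1.\end{cases}$$

## 5 Conclusion

We determined, up to a logarithmic factor in one term, how tightly many target-shifted sources can certify target risk. The result is statistical: the procedure enumerates exponentially many repairs, and we report no experiments. Optimality refers to bounds that hold over the whole Lipschitz class. An efficient procedure, the remaining logarithm and the dimensions $d\le5$ are left open.

## Appendix A. Proof of Theorem 1

**Proof idea.** We first show that $\mathcal C$ contains the target, whatever the sources are. To bound $\hat r$, we exhibit a cheap repair that turns the batches into samples from the best mixture. FIT learns an envelope of that mixture, and the envelope limits the collisions that a small transport can create.

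We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, exceeds $x$ with probability at most $\exp(-x^2/(2v+2bx/3))$. In particular it exceeds $\sqrt{2vt}+2bt/3$ with probability at most $e^{-t}$.

### A.1 Bounding the target risk

Fix $\omega$ and $j$, and condition on $\xi$, the sources and the first half of the target sample. Extend the second half to an infinite i.i.d. sequence, so that $Z$ is always defined. For a bin $c$ in $A$ put

$$x_c=\nu\mathcal T(A)/m_A,\qquad\psi_c=\varphi(x_c)-\varphi(\mu_c),\qquad H=\sum_c\psi_c^2.$$

**Lemma 2.** *Conditionally, $D_j(\mathcal T,q_j)\le b_j^\omega$ with probability at least $1-e^{-u_\omega}$. Moreover,*

$$\mathbb E(b_j^\omega)^2\lesssim\frac{G_jH}{\nu^2}+\frac{\sqrt{G_ju_\omega}}n+\frac{G_ju_\omega}{n^2}.$$

*Proof.* By Poissonization all the indicators are independent, so $\mathbb EZ=H$. Each factor in the $c$-th summand has second moment at most $\varphi(x_c)+\psi_c^2\le\mu_c+2|\psi_c|$. Since $\mu_c\le\nu/G_j$ and $\sum_c\mu_c=\nu$,

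$$\operatorname{Var}Z\le2\nu^2/G_j+8H.$$

Apply Bernstein's inequality with $b=2$ and $t=u_\omega$. With probability at least $1-e^{-t}$,

$$H-Z\le2\nu\sqrt{t/G_j}+4\sqrt{tH}+4t/3.$$

As $4\sqrt{tH}\le H/2+8t$, this gives $H\le2Z+4\nu\sqrt{t/G_j}+19t$.

Next, $\sum_cx_c=\sum_c\mu_c$ and $\mu_c\le1/16$. Hence

$$\nu D_j(\mathcal T,q_j)=2\sum_c(\mu_c-x_c)_+\le2e^{1/16}\sum_c|\psi_c|\le\sqrt{5mH}.$$

Together with $D_j\le2$, this proves the first claim. The second follows from $\mathbb EZ_+\le H+\sqrt{\operatorname{Var}Z}\lesssim H+1+\nu/\sqrt{G_j}$. The event that too few points remain adds at most $4/n$, which the middle term absorbs. ∎

There are at most $E^s$ repairs of size $s$, so $J\sum_\omega e^{-u_\omega}\le\delta/2$. Also $\mathbb ED_j(\mathcal T,\hat{\mathcal T})\le\sqrt{G_j/n}$, so McDiarmid's inequality gives $\mathbb P(D_j(\mathcal T,\hat{\mathcal T})>a_j)\le\delta e^{-j}/4$. Therefore $\mathcal T\in\mathcal C$ with probability at least $1-\delta$. On this event, the triangle inequality and monotonicity of $D_j$ give $D_j(\mathcal T,\check{\mathcal T})\le2e_j$ for all $j$.

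Let $f$ take values in $[0,\bar L]$ and be $LK$-Lipschitz in $x$. On each nonempty level-$j$ cell, let $f_j$ equal the value of $f$ at one point of the cell. Then $|f_j-f_{j-1}|\le4\bar L2^{-j}$ and $f_j\to f$ uniformly. Telescoping yields

$$|\mathcal Tf-\check{\mathcal T}f|\le\bar La_0+8\bar L\sum_{j\ge1}2^{-j}e_j.$$

Replacing the label marginal of either distribution by that of $\hat{\mathcal T}$ changes its integral by at most $\bar La_0/2$. Thus

$$|\mathcal Tf-\tilde{\mathcal T}f|\le\hat r,\qquad\big|\mathbb E_{y\sim\hat{\mathcal T}}(\mathcal T_y-\tilde{\mathcal T}_y)f(\cdot,y)\big|\le\hat r.$$

Take $f=\ell\circ h$ in the first inequality. In the second, take $LK$ times a Kantorovich potential in each class, shifted to have minimum zero. This proves the last two claims of (a). Kantorovich–Rubinstein duality gives $R_{\tilde{\mathcal T}}(h)\le{\rm(I)}+{\rm(II)}$ for every $h$ and $\lambda$, which completes (a).

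### A.2 Bounding the error of FIT

Put $\kappa(A,B)=(\mathsf P_w\delta_B)(A)/w(A)$. For an orthonormal basis $(v_l)$ of $V$,

$$\kappa(A,B)=\sum_l\frac{v_l(A)v_l(B)}{w(A)w(B)}.$$

So $\kappa(A,A)=\|\mathsf P_w\delta_A\|_w^2$, and for balanced $w$,

$$|\kappa(A,B)|\le M,\qquad\sum_Bw(B)\kappa(A,B)^2=\kappa(A,A)\le M.\tag{2}$$

**Lemma 3.** *Suppose that the batches of FIT are independent, each consisting of $n'$ i.i.d. draws from $p$. Put*

$$\tau'=M/n',\qquad\beta=G\min_{v\in V}\|p-v\|_2^2,\qquad X(w)=\sum_A\frac{(p(A)-w(A))_+^2}{w(A)}.$$

*Then the output satisfies $\mathbb E\|q-p\|_w^2\le\beta+\tau'$ and $\mathbb EX(w)\lesssim\beta+(\tau')^{d'}$.*

*Proof.* Condition on the current iterate $w$, and let $f=\mathsf P_w\hat p$ for the next batch. Since $w\ge1/G$, we have $\|\mathsf P_wp-p\|_w^2\le\beta$. By (2), for any set $F$ of cells,

$$\mathbb E\big\|\mathsf P_w\big((\hat p-p)1_F\big)\big\|_w^2\le\tau'p(F).\tag{3}$$

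Pythagoras' theorem gives $\mathbb E\|f-p\|_w^2\le\beta+\tau'$. Projection onto the simplex does not increase the distance to $p$, which proves the first claim.

Now consider a round of step 2, with minimizer $q$ and next iterate $w'\ge q+2w$. Cell by cell,

$$(p-w')_+\le(|f-p|-w)_++(|f-q|-w)_+.$$

Since $[f-q]_w\le[f-p]_w$ and $w'\ge w$, we obtain $X(w')\le4[f-p]_w^2$.

Let $F=\{A:p(A)>2w(A)\}$, so that $p(F)\le\min\{1,2X(w)\}$. Put $\zeta=\mathsf P_w((\hat p-p)1_{F^c})$. Then

$$[f-p]_w\le\sqrt\beta+\big\|\mathsf P_w\big((\hat p-p)1_F\big)\big\|_w+[\zeta]_w.$$

By (2), $Y_A=\zeta(A)/w(A)$ is an average of $n'$ independent centered variables, each bounded by $2M$ and of variance at most $2M$. Bernstein's inequality gives $\mathbb P(|Y_A|>t)\le2e^{-t/(6\tau')}$ for $t\ge1$. Integrating,

$$\mathbb E[\zeta]_w^2=\sum_Aw(A)\,\mathbb E(|Y_A|-1)_+^2\le144|w|(\tau')^2e^{-1/(6\tau')}\lesssim(\tau')^{d'}.$$

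Combining this with (3),

$$\mathbb EX(w^{s+1})\lesssim\beta+(\tau')^{d'}+\tau'\min\{1,\mathbb EX(w^s)\}.$$

If $\tau'\le1$, iterating $d'$ times proves the second claim. If $\tau'>1$, the last round alone proves it. ∎

### A.3 Bounding the effect of conditional shift

Fix a weight $\lambda$ attaining $\gamma$, and write $\rho=\rho(\lambda)$. Let $P=\sum_y\mathcal T(y)\,\mathcal S_{\lambda,y}\otimes\delta_y$. Abbreviate

$$D_i=D_i(\mathcal T,P),\qquad\Delta_A=\mathcal T(A)-P(A),\qquad X_i=\sum_{B\text{ of level }i}\frac{(P(B)-w_i(B))_+^2}{w_i(B)}.$$

**Lemma 4.** *For every repair and every $j\in[j_0,j_1]$,*

$$\sum_{A\text{ of level }j}\min\Big\{\frac{\Delta_A^2}{m_A},\frac{|\Delta_A|}\nu\Big\}\le\frac{2D_{j_0}}\nu+\sum_{i=j_0}^j(1+i-j_0)^2\,\frac{8D_{i+1}+36X_i}{G_i}.$$

*Proof.* Call a cell $B$ *heavy* if $\mathcal T(B)>2P(B)$. The heavy cells of level $i$ have total $\mathcal T$-mass at most $2D_i$.

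If $A_{j_0},\dots,A_j=A$ are all heavy, then $|\Delta_A|\le\mathcal T(A)$. Such cells contribute at most $2D_{j_0}/\nu$.

For any other $A$, let $i\in[j_0,j]$ be the largest level at which $B=A_i$ is not heavy. Then $|\Delta_A|\le\max\{\mathcal T(B),P(B)\}\le2P(B)$. The cells with a given $i$ satisfy $\sum|\Delta_A|\le2D_{i+1}$. For $i<j$ this holds because $A$ and $A_{i+1}$ are heavy, and for $i=j$ because $D_j\le D_{j+1}$.

Write $c_i=(1+i-j_0)^2/G_i$, so that $1/m_A\le c_i/w_i(B)$. There are two cases.

- If $P(B)\le2w_i(B)$, then $\Delta_A^2/m_A\le4c_i|\Delta_A|$. These cells contribute at most $8c_iD_{i+1}$.
- Otherwise $\sum_{A\subset B}\Delta_A^2\le(\mathcal T(B)+P(B))^2\le36(P(B)-w_i(B))^2$. These cells contribute at most $36c_iX_i$.

Summing over $i$ proves the lemma. ∎

### A.4 Bounding the remainder

Put $\tau=M/n$ and $\bar\gamma=\gamma\log^3n+\tau^{(d-2)/2}$. Summing geometric series gives, for $x>0$,

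$$\sum_j2^{-j}\min\{(G_j/n)^{1/2},x\}\lesssim\eta x^{1-2/d},\qquad\sum_j2^{-j}\min\{1,(xG_j/n)^{1/4}\}\lesssim\eta x^{1/d}.\tag{4}$$

The first inequality with $x=2$ shows that always $\hat r\lesssim\bar L(\eta+\sqrt{u/n})$. This proves (1) if $\bar\gamma>1$. Assume from now on that $\bar\gamma\le1$, so that $\tau\le1$. It suffices to prove $\mathbb E\hat r\lesssim\bar L(\eta\bar\gamma^{1/d}+\sqrt{u/n})$.

**A cheap repair.** Couple each point $(x_i,y_i)$ of the first half with a point $(x_i',y_i)$, using an optimal coupling of $\mathcal T_{y_i}$ and $\mathcal S_{\lambda,y_i}$ and independent randomness. The new points are i.i.d. from $P$ and independent of $\xi$ and the sources. Also $\mathbb E\|x_i-x_i'\|_2=\rho$.

The shifted level-$j$ grid separates $x$ and $x'$ with probability at most $2^{j-1}\|x-x'\|_1$. Hence a coupled pair is separated with probability at most $\sqrt d\,2^{j-1}\rho$, and $\mathbb ED_j\le\sqrt d\,2^j\rho$.

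Let $\omega^*$ replace the cell of each batch point by that of its partner, at every level where the two differ. Since $2^{j_0}\le2/\eta$,

$$\mathbb E|\omega^*|\lesssim\sum_jn_j2^j\rho\lesssim n\rho/\eta.$$

As $\log E\lesssim\log n$, it follows that $\mathbb Eu_{\omega^*}\lesssim n\bar\gamma$. The repair $\omega^*$ is independent of the second half of the sample and of the test's randomization. So Lemma 2 applies to it after conditioning also on the $x_i'$. All quantities below refer to $\omega^*$.

**The radius at one level.** The measure $\sum_y\mathcal T(y)\hat{\mathcal S}_{\lambda,y}\otimes\delta_y$ belongs to $V$ and is unbiased for $P$. Its variances over the cells of any level sum to at most $1/N_\lambda$. Apply Lemma 3 with $p=P$, conditionally on $\xi$ and the sources, and then average:

$$\mathbb E\|q_j-P\|_{w_j}^2\lesssim\frac{G_j}{N_\lambda}+3^{j-j_0}\tau,\qquad\mathbb EX_i\lesssim\frac{G_i}{N_\lambda}+(3^{i-j_0}\tau)^{d'}.$$

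Since $|\varphi(a)-\varphi(b)|\le\min\{1,|a-b|\}$ and $m_A\ge G_jw_j(A)$,

$$\frac H{\nu^2}\le2\sum_A\min\Big\{\frac{\Delta_A^2}{m_A},\frac{|\Delta_A|}\nu\Big\}+\frac2{G_j}\|q_j-P\|_{w_j}^2.$$

Insert Lemma 4. We have $G_i\ge n2^{(i-j_0)d}$ and $3^{d'}<2^d$, so the sums involving $\rho$ and $\tau$ converge. The sum involving $1/N_\lambda$ is $\lesssim J^3/N_\lambda$. Using $d'\ge(d-2)/2$, we get

$$\mathbb E\frac{G_jH}{\nu^2}\lesssim\frac{G_j}n\Big(\frac\rho\eta+\frac{J^3n}{N_\lambda}+\tau^{d'}\Big)+3^{j-j_0}\tau\lesssim\frac{\bar\gamma G_j}n+3^{j-j_0}\tau.$$

Lemma 2, Jensen's inequality and $b_j^{\omega^*}\le2$ now give

$$\mathbb E\min_\omega b_j^\omega\lesssim\min\{1,(\bar\gamma G_j/n)^{1/4}\}+\sqrt{3^{j-j_0}\tau}.\tag{5}$$

**Summing over levels.** Note that $\sqrt\tau\le\tau^{1/2-1/d}\le\bar\gamma^{1/d}$.

- The levels $j_0\le j\le j_1$ contribute $\lesssim\eta\bar\gamma^{1/d}+\eta\sqrt\tau$, by (4), (5) and $\sqrt3<2$.
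- The levels $j>j_1$ contribute $2^{-j_1}\le\eta n^{-1/d}\le\eta\bar\gamma^{1/d}$.
- For $j<j_0$, use (5) at level $j_0$ and the first part of (4). These levels contribute $\lesssim\eta\bar\gamma^{1/4-1/(2d)}+\eta\tau^{1/2-1/d}+\sqrt{u/n}$. Here $1/4-1/(2d)\ge1/d$ because $d\ge6$.
- Finally $a_0\lesssim\sqrt{k/n}+\sqrt{u/n}$, and $\sqrt{k/n}\le\eta\tau^{1/2-1/d}$.

Adding these contributions proves (b). ∎

## Appendix B. Proof of Theorem 2

It suffices to treat five terms separately: the three summands of $\gamma$, the term in $T$, and $\sqrt{u/n}$. We use three facts.

**(F1)** If an event $\mathcal E$ has $\mathbb P_0(\mathcal E)\ge1/2$ and $\mathbb P_1(\mathcal E)\le2\delta$, then data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge u/2-\frac32\log2>u/8$.

**(F2)** Draw the instance from a prior, and let $\mathcal T'$ be a fresh posterior draw of the target given the data. With probability at least $1-\delta$, $U(h)\ge R_{\mathcal T'}(h)$ for all $h$. Indeed, $(\mathcal T',U)$ has the same law as $(\mathcal T,U)$.

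**(F3)** Suppose the targets live on a finite set that is $r$-separated within each class, with $r\le1$. For a subset $A$ with class-$y$ part $A_y$, put $h_A(x,y)=(r-\mathrm{dist}(x,A_y))_+$. This is a hypothesis, and $R_{\mathcal T}(h_A)=r\mathcal T(A)$.

### B.1 A block construction

Given $G^\circ\ge n$ and an integer $s_*\ge1$, divide the cube of each class into $g^d$ equal blocks, where $g=\lceil(G^\circ/k)^{1/d}\rceil$. There are $G=kg^d\ge G^\circ$ blocks, each of side at most $\eta$. Divide each block into $\lceil(10s_*)^{1/d}\rceil^d$ equal subcubes and take their centers. These points are $r$-separated within each class, with

$$r\gtrsim\big(k/(G^\circ s_*)\big)^{1/d}.$$

Let $Q$ be uniform on all of them.

Targets give mass $1/G$ to each block. Their distributions within blocks are drawn independently from a prior. Under the prior $\Pi_0$, the distribution is uniform on the block's points. Under $\Pi_{1/s}$, it is the empirical measure of $s$ independent uniform points of the block. With identical sources and uniform $\lambda$, we have $N_\lambda=N$.

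**Lemma 5.** *Let all sources have the conditionals of $Q$, and let $0\le\epsilon\le1/200$. Let $\Gamma_0,\Gamma_1$ be mixtures of the priors $\Pi_z$, and let $D$ be an integer. Assume that:*

1. *$\Gamma_0$ gives weight at least $1-\epsilon$ to $\Pi_0$, and $\Gamma_1$ gives weight at least $2/3$ to $\Pi_{1/s_*}$;*
2. *a sample of at most $D$ points from a block has the same law under both priors;*
3. *$G\ge18u$, and the expected number of blocks receiving more than $D$ target points is at most $u/8$.*

*Then some target with $\rho(\lambda)\le4\sqrt d\,\epsilon\eta$ forces slack at least $r/10$ with probability at least $1/4$.*

*Proof.* Suppose not. Let $\mathbb P_0$ and $\mathbb P_1$ use the block priors $\Gamma_0$ and $(\Gamma_0+\Gamma_1)/2$. Define

$$\mathcal E=\{U(h_A)\le rQ(A)+r/8\text{ for all }A\}.$$

Under $\mathbb P_0$, Markov's inequality shows that with probability at least $3/4$, at most a fraction $4\epsilon$ of the blocks are non-uniform. Such a target satisfies the shift bound, and $\mathcal T(A)\le Q(A)+1/50$ for all $A$. Since $1/10+1/50<1/8$, our supposition gives $\mathbb P_0(\mathcal E)\ge9/16$.

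Under $\mathbb P_1$, Hoeffding's inequality shows that at least $G/6$ blocks are drawn from $\Pi_{1/s_*}$, except with probability $e^{-G/18}\le\delta$. Then $A=\operatorname{supp}\mathcal T$ has $Q(A)\le0.85$, so $\mathcal E$ implies $U(h_A)<r=R_{\mathcal T}(h_A)$. Validity gives $\mathbb P_1(\mathcal E)\le2\delta$.

The source samples and the block memberships of the target points have the same law in both models. Given the memberships, blocks are independent. A block's likelihood ratio is $1$ if it has at most $D$ points, and at most $2$ otherwise. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le(u/8)\log2$, contradicting (F1). ∎

### B.2 Bounding the three terms of $\gamma$

**The term $u/n$.** Take $D=s_*=1$, $\epsilon=0$, $\Gamma_0=\Pi_0$, $\Gamma_1=\Pi_1$ and $G^\circ=18n^2/u$. The expected number of blocks with two or more points is at most $n^2/(2G)\le u/36$. Lemma 5 applies, with $r\gtrsim\eta(u/n)^{1/d}$.

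**The term $\rho/\eta$.** Assume $\rho>0$, and take

$$G^\circ=18n,\qquad D=\lceil\log n\rceil\ge2,\qquad\epsilon=\min\Big\{\frac1{200},\frac\rho{4\sqrt d\,\eta}\Big\},\qquad s_*=\lceil12D^4/\epsilon\rceil.$$

Condition 3 holds because $G\binom n{D+1}G^{-D-1}\le n18^{-D}\le u/8$.

To generate $c$ points under $\Pi_z$, first partition their indices according to which of the $1/z$ atoms they select. Then give each part an independent uniform location. A given partition with $b$ parts has probability $z^{c-b}\prod_{l<b}(1-lz)$, and this formula also holds at $z=0$. So for $c\le D$, the law of the points is a polynomial in $z$ of degree at most $D$.

For $1\le i\le D$, put $\sigma_i=D^4/i^2$, $s_i=\lceil\sigma_i\rceil$ and $z_i=1/s_i$. The $\sigma_i$ and their pairwise gaps are all at least $2D$. Therefore

$$\prod_{l\ne i}\frac{z_l}{|z_l-z_i|}=\prod_{l\ne i}\frac{s_i}{|s_i-s_l|}\le\Big(\frac{2D+1}{2D-1}\Big)^{D-1}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}\le\frac{2e\,(D!)^2}{(D-i)!\,(D+i)!}\le2e.$$

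Let $c_0,\dots,c_D$ be the Lagrange coefficients for evaluation at $z_*=1/s_*$ from the nodes $0,z_1,\dots,z_D$. They sum to one. Since $z_*\le z_1$, the display gives $|c_i|\le2e\,s_i/s_*$ for $i\ge1$. As $s_i\le\frac54\sigma_i$, we obtain $\sum_{i\ge1}|c_i|\le12D^4/s_*\le\epsilon$. Define

$$\Gamma_0\propto c_0\Pi_0+\sum_{i\ge1}c_i^+\Pi_{z_i},\qquad\Gamma_1\propto\Pi_{z_*}+\sum_{i\ge1}c_i^-\Pi_{z_i}.$$

Both normalizing constants equal $1+\sum_{i\ge1}c_i^-\in[1,1+\epsilon]$. Condition 1 follows, and interpolation gives condition 2. Lemma 5 applies, with $\rho(\lambda)\le\rho$ and $r\gtrsim\eta\min\{1,\rho/\eta\}^{1/d}(\log n)^{-4/d}$.

**The term $n/N$.** Take $s_*=1$ and $G^\circ=10(N+n)$. Draw the target from $\Pi_1$ and give every source the same conditionals as the target. A posterior copy $\mathcal T'$ redraws the atom of every block containing no observation. These are at least $9/10$ of the blocks, and each new atom equals the old one with probability at most $1/10$.

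Thus $A=\operatorname{supp}\mathcal T'$ has $\mathbb E\,\mathcal T(A)\le1/5$, and $\mathcal T(A)\le1/2$ with probability at least $3/5$. By (F2), the slack is at least $r/2\gtrsim\eta\min\{1,n/N\}^{1/d}$ with probability at least $3/5-\delta$. This holds on average over the prior, and hence for some instance.

### B.3 Bounding the price of aggregation

Let $T'=\min\{T,\lfloor n/k\rfloor\}$ and $M'=kT'$. Choose $T'$ locations in the cube that are $r$-separated, with $r=1/\lceil(T')^{1/d}\rceil$. In every class, let each source be a point mass at one location, with at least $T/(2T')$ sources per location.

Pair up the $M'$ labelled points, leaving one with mass $1/M'$ if $M'$ is odd. Give pair $i$ the target masses $(1\pm\epsilon\sigma_i)/M'$, where the $\sigma_i$ are independent uniform signs and $\epsilon=\sqrt{M'/n}/16$. Every such target is a class-wise mixture of the sources. Spreading the weights evenly among identical sources gives $\rho(\lambda)=0$ and $1/N_\lambda\le2(1+\epsilon^2)/N\le3/N$.

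Flipping one sign changes the law of the data by at most $5n\epsilon^2/M'$ in KL divergence. By Pinsker's inequality, the change in total variation is at most $0.1$. Hence every estimator of $\sigma_i$, including a posterior copy $\sigma'_i$, errs with probability at least $0.45$. It follows that $\sigma'$ differs from $\sigma$ on at least a fifth of the pairs with probability at least $5/16$.

On this event, the set $A$ of points favored by $\sigma'$ has $\mathcal T'(A)-\mathcal T(A)\ge2\epsilon/15$. By (F2) and (F3), with probability at least $5/16-\delta>1/4$ the slack is

$$\gtrsim r\epsilon\gtrsim\eta\min\{1,kT/n\}^{1/2-1/d}.$$

Again this holds for some fixed instance.

### B.4 Bounding the confidence term

Let all conditionals be the same point mass. Under $\mathbb P_0$ the target labels are uniform. Under $\mathbb P_1$, raise $\lfloor k/2\rfloor$ label probabilities by $\epsilon/k$ and lower as many by the same amount, where $\epsilon=\sqrt{u/(8n)}$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le n\epsilon^2=u/8$.

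Let $h$ be the indicator of the raised labels, and let $\mathcal E$ be the event that $U(h)$ is below the risk of $h$ under $\mathbb P_1$. Validity gives $\mathbb P_1(\mathcal E)\le\delta$, so $\mathbb P_0(\mathcal E)<1/2$ by (F1). Outside $\mathcal E$, the slack under $\mathbb P_0$ is at least $\epsilon/3$. This completes the proof of Theorem 2. ∎

## Appendix C. Proof of Lemma 1

Take a matrix whose columns form a basis of $V$, and let $a_A^\top$ be its rows. Put $\Sigma(w)=\sum_Aa_Aa_A^\top/w(A)$, so that

$$\|\mathsf P_w\delta_A\|_w^2=\frac{a_A^\top\Sigma(w)^{-1}a_A}{w(A)^2}.$$

Minimize $\log\det\Sigma(w)+M|w|$ over $w\ge w^\circ$. A minimizer exists, because the first term is at least a constant minus $\dim V\cdot\log\max_Aw(A)$.

The partial derivative in $w(A)$ is $M-\|\mathsf P_w\delta_A\|_w^2$. At a minimizer it is nonnegative, so $w$ is balanced. It vanishes wherever $w(A)>w^\circ(A)$. Since

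$$\sum_Aw(A)\|\mathsf P_w\delta_A\|_w^2=\dim V\le M,$$

those cells have total weight at most one. Hence $|w|\le|w^\circ|+1$. ∎
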